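# On Average Mean Square Error of Hyperparameter Estimators for Kernel-based Regularization Methods: Empirical Bayes Outperforms SURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In kernel-based regularization, the hyperparameter chosen by Stein's unbiased risk estimator (SURE) is asymptotically optimal, and the one chosen by empirical Bayes (EB) is not. We show that, on average over systems, the resulting model estimators are ranked the other way round. Consider any compact family of positive definite kernel shapes with a free scale, any persistently exciting input and any model order $n\ge3$. Average the true system over a prior that ranks systems as the kernel family does. Then EB has strictly smaller second order mean square error than SURE, except for a single family, for which the two tie. The margin is at least $2/n$ times the amount by which EB is suboptimal, and for a kernel of fixed shape it is exactly that amount. Outside one exceptional family, SURE therefore cannot dominate EB at any data length. We also treat the tuned-correlated kernel under its own Gaussian prior with decay rate $\alpha_0$. For every input, EB loses at most a fraction $(8+o(1))/n$ of the gain available with known hyperparameters, while SURE loses at least $(1-\alpha_0)/60$.

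## 1 Introduction

Kernel-based regularization (Pillonetto and De Nicolao, 2010; Chen, Ohlsson and Ljung, 2012) estimates an impulse response by penalized least squares. The penalty is specified by a kernel matrix, whose hyperparameter is tuned on the same data. Two standard tuning methods are empirical Bayes (EB) and minimization of Stein's unbiased risk estimator (SURE).

Mu, Chen and Ljung (2018) found the limits of these hyperparameter estimators as the data length $N$ grows. SURE has the same limit as the Oracle that minimizes the mean square error (MSE), whereas EB in general has a different one. In this sense SURE is asymptotically optimal and EB is not. Xie, Kou and Brown (2012) proved an optimality property of SURE in a related model of growing dimension.

The Oracle treats the hyperparameter as fixed. A data-dependent hyperparameter has an additional cost, studied by Pillonetto and Chiuso (2015) and by Tibshirani and Rosset (2019). Ju, Chen, Mu and Ljung (2020) compared the variances of the two hyperparameter estimates for ill-conditioned ridge regression. For splines with one smoothing parameter, M. L. Stein (1990), Efron (2001) and Kou (2003) showed that marginal likelihood estimates this parameter more efficiently than $C_p$-type criteria when the Bayesian model is true.

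The closest work is that of Ju, Wahlberg and Hjalmarsson (2025a). Under Gaussian noise and smoothness conditions, they computed the second order *excess MSE* of the tuned estimators at a given system. Chen and Zheng (2026) used their formulas to mix regularized and least squares estimates. Ju, Wang, He, Wahlberg and Hjalmarsson (2026) showed that EB has the same excess MSE as the Bayes estimator whose prior is the upper envelope of the family of priors. We know of no result that orders the MSEs of EB and SURE for a general kernel.

This paper addresses three questions.

1. Does the asymptotic optimality of SURE give a better model estimator, at least on average over the systems that the kernel describes?
2. For which kernels is EB itself asymptotically optimal?
3. How large is the difference when the true system is drawn from the Gaussian prior?

The answer to the first question is no. EB is better on average, and its suboptimality enters the comparison *in its favour*. This holds for any number of hyperparameters, and it requires neither Gaussian noise, nor a differentiable kernel, nor unique minimizers. The main step is a matrix inequality for the gradient of the limiting EB criterion. As to the second question, for a given input and MSE exactly one family in our class has this property. As to the third, we give exact formulas for kernels of fixed shape, and bounds for the tuned-correlated (TC) kernel that are uniform in the input.

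Sections 2 and 3 introduce the estimators and their average excess MSE. Section 4 contains the general comparison, Section 5 treats Gaussian priors, and Section 6 concludes. The proofs are in Appendix A and the technical lemmas in Appendix B.

## 2 Regularized Least Squares Estimation of FIR Models

Consider the finite impulse response (FIR) system

$$y(t)=\sum_{k=1}^n g_k^0u(t-k)+v(t),\qquad t=1,\dots,N.$$

In matrix form, $Y=\Phi\theta_0+V$ with $\theta_0=[g_1^0,\dots,g_n^0]^T$.

**Assumption 1.** The order is $n\ge3$. The input is deterministic and $\Phi^T\Phi/N\to\Sigma$, where $\Sigma$ is positive definite. The $v(t)$ are independent and identically distributed, with mean zero and known variance $\sigma^2>0$.

Let $x=(\Phi^T\Phi)^{-1}\Phi^TY$ be the least squares (LS) estimate and $\Pi_N=\sigma^2(\Phi^T\Phi)^{-1}$ its covariance. The regularized estimate with kernel matrix $P$ is

$$\widehat\theta^{\rm R}(P)=P\Phi^T(\Phi P\Phi^T+\sigma^2I_N)^{-1}Y=x-\Pi_NS^{-1}x,\qquad S=P+\Pi_N. \tag{1}$$

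Write $\|a\|_L^2=a^TLa$. We measure accuracy by $E\|\widehat\theta-\theta_0\|^2_{L_N}$ in two cases.

- **Case g** (impulse response reconstruction): $L_N=I_n$.
- **Case y** (output prediction): $L_N=\Phi^T\Phi/N$.

Up to normalization, these are MSEg and MSEy of Mu et al. (2018). Set $M_N=N^2\Pi_NL_N\Pi_N$. Then $M_N\to M$, where $M=\sigma^4\Sigma^{-2}$ in case g and $M=\sigma^4\Sigma^{-1}$ in case y.

All results hold in both cases. "SURE" means SUREg in case g and SUREy in case y, so each SURE is judged by the MSE for which it was designed.

## 3 Kernel Matrix and Hyperparameter Estimation

### 3.1 Parameterization of Kernel Matrix

**Assumption 2.** The kernel matrix is $P=cK(\beta)$, where $c\ge0$ and $\beta$ ranges over a compact subset of a Euclidean space. The shape $K(\beta)$ is positive definite and continuous in $\beta$.

This covers the stable spline, TC and diagonal correlated kernels, with decay rate in a closed subinterval of $(0,1)$ and correlation in a closed subinterval of $(-1,1)$. It also covers nonnegative combinations of finitely many positive definite matrices, and selection among finitely many such families. It excludes families with singular shapes, such as the unrestricted diagonal kernel.

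Let $\mathscr P=\{cK(\beta):c>0\}$. Rescaling the shapes does not change $\mathscr P$, so we take $\det K(\beta)=1$.

### 3.2 Hyperparameter Estimation

Define

$$W_{\rm B}(P,\theta)=\theta^TP^{-1}\theta+\log\det P,\qquad W(P,\theta)=\|P^{-1}\theta\|_M^2-2\,{\rm Tr}(MP^{-1}),$$

and let $W_N$ be $W$ with $M_N$ in place of $M$. Up to positive factors and terms free of $P$, the EB criterion is $W_{\rm B}(S,x)$ and the SURE criterion is $W_N(S,x)$ (Mu et al., 2018, Appendix A). As $c\to\infty$, the first tends to $+\infty$ and the second tends to zero from below, so both have global minimizers. We allow any choice of global minimizer that is a measurable function of $x$.

The functions $W_{\rm B}$ and $W$ are the limit criteria of Mu et al. (2018), where $W$ is called $W_g$ or $W_y$. For fixed $P$, $W(P,\theta_0)$ is also the limit of $N^2$ times the MSE difference between $\widehat\theta^{\rm R}(P)$ and LS. A hyperparameter estimator is called asymptotically optimal if its limit minimizes $W(\cdot,\theta_0)$.

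In both limit criteria the scale can be eliminated. Let $\theta\neq0$ and

$$F(\theta)=\min_\beta\big(\theta^TK(\beta)^{-1}\theta\big)^{1/2}. \tag{2}$$

The minimizers of $W_{\rm B}(\cdot,\theta)$ over $\mathscr P$ are the matrices $(F(\theta)^2/n)K(\beta)$ with $\beta$ optimal in (2). Fix a measurable choice $P_{\rm B}(\theta)$ that is homogeneous of degree 2, and set $b_{\rm B}(\theta)=P_{\rm B}(\theta)^{-1}\theta$.

The function $F$ is Lipschitz. Where it is differentiable, it has the same gradient as any norm in (2) that touches it from above. Hence, for every choice of $P_{\rm B}$,

$$\theta^Tb_{\rm B}(\theta)=n,\qquad b_{\rm B}=n\nabla F/F\quad\text{almost everywhere}. \tag{3}$$

This is a nonsmooth form of the envelope relation of Ju et al. (2026).

Minimizing $W$ over $c$ gives

$$G(\theta):=-\min_{P\in\mathscr P}W(P,\theta)=\max_{P\in\mathscr P}\frac{[{\rm Tr}(MP^{-1})]^2}{\|P^{-1}\theta\|_M^2}, \tag{4}$$

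and every minimizer $P$ of $W(\cdot,\theta)$ satisfies

$$\|P^{-1}\theta\|^2_M={\rm Tr}(MP^{-1})=G(\theta). \tag{5}$$

Let $\mathscr S(\theta)$ be the set of vectors $P^{-1}\theta$ obtained from these minimizers. By Assumption 2, on $\theta\ne0$ the map $\mathscr S$ is locally bounded, has closed graph, and is homogeneous of degree $-1$.

### 3.3 Average Excess MSE

Call a probability density $p$ on $\mathbb R^n$ *regular* if it is Lipschitz and $\nabla p$ is integrable. For an estimated kernel matrix $\widehat P$, define

$$\mathscr R_N=N^2\int E\Big[\|\widehat\theta^{\rm R}(\widehat P)-\theta_0\|_{L_N}^2-\|x-\theta_0\|^2_{L_N}\Big]\,p(\theta_0)\,d\theta_0 .$$

This is an averaged version of the excess MSE of Ju et al. (2025a). We write $\mathscr R_N^{\rm EB}$ and $\mathscr R_N^{\rm S}$ for its values for EB and SURE, and put $b_N(x)=(\widehat P(x)+\Pi_N)^{-1}x$. Assumptions 1 and 2 are in force unless stated otherwise.

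**Proposition 1.** *The following statements hold for both EB and SURE.*

1. *There is a constant $C$ such that $\|b_N(x)\|\le C/\|x\|$ for all $x\ne0$ and all large $N$.*
2. *For EB, $b_N\to b_{\rm B}$ almost everywhere. For SURE and $x\neq0$, every limit point of $b_N(x)$ lies in $\mathscr S(x)$.*
3. *For every regular $p$,*
$$\mathscr R_N=\int\big(\|b_N\|_M^2\,p+2\,b_N^TM\nabla p\big)\,d\theta+o(1). \tag{6}$$

Formula (6) is an asymptotic form of the integration by parts identities of Brown (1971) and C. Stein (1981). The derivative falls on the prior, so the estimated hyperparameter may jump or lie on the boundary.

## 4 Comparison of Hyperparameter Estimators: Matched Prior Case

### 4.1 Priors Matched to the Kernel

The largest density that a prior $\mathscr N(0,P)$ with $P\in\mathscr P$ can give to $\theta$ is a constant times $F(\theta)^{-n}$. The kernel family thus ranks systems by $F$, and we consider priors that respect this ranking.

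**Definition 1.** A regular density is *matched* to $\mathscr P$ if $p=\psi(F)$ for a nonincreasing function $\psi$.

This notion does not involve the input, the noise or the choice of MSE. The basic example is

$$p(\theta)\propto\max_\beta\exp\big(-\tfrac1{2c}\theta^TK(\beta)^{-1}\theta\big),\qquad c>0. \tag{7}$$

It is the normalized maximum likelihood density (Shtarkov, 1987) of the Gaussian priors in the family that have a given determinant. For a kernel of fixed shape it is the Gaussian prior itself.

Let $E_p$ denote the average over $\theta\sim p$, and define

$$\begin{aligned}
A&=E_p\|b_{\rm B}\|_M^2,\\
\Gamma&=E_p\Big[W(P_{\rm B}(\theta),\theta)-\min_{P\in\mathscr P}W(P,\theta)\Big],\\
\Delta&=E_p\,d^2,\qquad d(\theta)=\min_{b\in\mathscr S(\theta)}\|b-b_{\rm B}(\theta)\|_M,\\
D&=E_p\big[P_{\rm B}^{-1}(P_{\rm B}-\theta\theta^T)P_{\rm B}^{-1}\big].
\end{aligned}$$

Here $\Gamma\ge0$ is the average amount by which EB fails to be asymptotically optimal, and $\Delta\ge0$ measures the distance between the two limits. By Lemma B1, all four quantities are finite, and a change of matched prior multiplies them by a common positive factor.

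The matrix averaged in $D$ is the gradient $\partial W_{\rm B}/\partial P$ at the EB limit. The first order conditions of Mu et al. (2018) say that its components along the kernel family vanish. The whole matrix has a sign on average.

**Proposition 2.** *For every matched prior, $D$ is positive semidefinite.*

The next result answers the second question of the introduction.

**Proposition 3.** *For every matched prior, the following are equivalent: (a) $\mathscr P=\{cM:c>0\}$; (b) $\Gamma=0$; (c) $\Delta=0$.*

Thus EB is asymptotically optimal for almost every system only when $P=c\Sigma^{-2}$ in case g, or $P=c\Sigma^{-1}$ in case y.

### 4.2 Infinite Data

**Theorem 1.** *For every matched prior,*

$$\lim_{N\to\infty}\mathscr R_N^{\rm EB}=-\Big(1-\frac4n\Big)A, \tag{8}$$

$$\liminf_{N\to\infty}\big(\mathscr R_N^{\rm S}-\mathscr R_N^{\rm EB}\big)\ \ge\ \frac2n\,\Gamma+\Big(1-\frac2n\Big)\Delta+\frac4n\,{\rm Tr}(MD). \tag{9}$$

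*All three terms on the right are nonnegative. They all vanish if $\mathscr P=\{cM:c>0\}$, and otherwise the first two are strictly positive. If $\mathscr S(\theta)$ is a single point for almost every $\theta$, then the limit in (9) exists and equality holds.*

If tuning had no cost, the left side of (9) would equal $-\Gamma$. The cost of tuning is of the same order as $\Gamma$, and it always reverses the sign.

**Remark 1.** By (8), EB has a second order average gain over LS exactly when $n\ge5$, whatever the kernel and input. For ridge regression with $\Sigma=I_n$, this threshold appears in Ju, Wahlberg and Hjalmarsson (2025b).

**Remark 2.** Some link between prior and kernel is necessary. Take $P=cI_n$, and let $M$ not be a multiple of $I_n$. The limits of $b_N$ are $n\theta/\|\theta\|^2$ for EB and ${\rm Tr}(M)\theta/\|\theta\|_M^2$ for SURE. Integration by parts turns the limit of (6) into $E_p[\|b\|_M^2-2\,{\rm div}(Mb)]$. At a unit eigenvector for the largest eigenvalue $\lambda$ of $M$, the integrand for EB exceeds that for SURE by

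$$(n\lambda-{\rm Tr}\,M)^2/\lambda+4(n\lambda-{\rm Tr}\,M)>0.$$

A prior concentrated near this system therefore favours SURE.

### 4.3 Finite Data

Since the scale $c$ is free, a strong signal plays the same role as a long record.

**Corollary 1.** *Let $n\ge3$ and let Assumption 2 hold. Fix any $N$, any $\Phi$ of full column rank, and any distribution of $V$ with mean zero and covariance $\sigma^2I_N$. Suppose that $\mathscr P\ne\{cM_N:c>0\}$, and let $p$ be matched. Then, for all large $t$, the MSE averaged over the prior $t^{-n}p(\theta_0/t)$ is strictly smaller for EB than for SURE. In particular, EB has strictly smaller MSE on a set of systems of positive Lebesgue measure.*

## 5 Comparison of Hyperparameter Estimators: Gaussian Prior Case

Now let $p$ be the density of $\mathscr N(0,P_0)$ with $P_0\in\mathscr P$. Put

$$T={\rm Tr}(MP_0^{-1}),\qquad q=\|P_0^{-1}\theta\|_M^2/T,$$

so that $E_pq=1$. The estimator $\widehat\theta^{\rm R}(P_0)$, which is the Bayes estimator when the noise is Gaussian, has $\mathscr R_N\to-T$. Thus

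$$\rho_N=1+\mathscr R_N/T$$

is the fraction of its gain that is lost by tuning. A value $\rho_N>1$ means a worse result than LS. Since $\nabla p=-pP_0^{-1}\theta$, formula (6) becomes

$$\rho_N=E_p\|b_N(\theta)-P_0^{-1}\theta\|_M^2/T+o(1). \tag{10}$$

### 5.1 Kernel of Fixed Shape

**Corollary 2.** *If $\mathscr P=\{cP_0:c>0\}$, then*

$$\rho_N^{\rm EB}\to\frac2{n-2},\qquad \rho_N^{\rm S}\to E_p[1/q]-1,\qquad \mathscr R_N^{\rm S}-\mathscr R_N^{\rm EB}\to\Gamma .$$

Here the reversal is exact: SURE loses by precisely the amount by which the Oracle comparison says it wins.

**Example 1.** Take ridge regression in case g, with a maximum length binary input of period $n$. Then $\Sigma=(1+1/n)I_n-\mathbf 1\mathbf 1^T/n$, whose eigenvalues are $1/n$ (once) and $1+1/n$. Hence $q\le z^2+q'$, where $z$ is standard normal and $q'\geq 0$ is independent of $z$ with mean less than $1/n$. By Jensen's inequality,

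$$E_p\frac1q\ \ge\ E\frac1{z^2+1/n}\ \ge\ \frac1{\sqrt{2\pi}}\int_{\mathbb R}\Big(\frac1{s^2+1/n}-\frac{1-e^{-s^2/2}}{s^2}\Big)ds=\sqrt{\frac{\pi n}2}-1 .$$

For $n=127$, the Oracle's average gain over LS is $E_pG=TE_p[1/q]>13T$. SURE has the same limit as the Oracle, yet it is worse than LS by more than $11T$. EB is better than LS by $0.984\,T$.

### 5.2 Kernel of Unknown Shape

When the shape is also estimated, a single Gaussian prior is in general not matched. The loss of SURE can still be bounded from below.

**Proposition 4.** *Let $r=T^2/{\rm Tr}[(MP_0^{-1})^2]$. For every family $\mathscr P$ containing $P_0$,*

$$\liminf_{N\to\infty}\rho_N^{\rm S}\ \ge\ E_p\frac{(1-q)_+^2}{q}\ \ge\ \frac1{\pi^2r}.$$

The number $r\in[1,n]$ is an effective rank. For the TC kernel $P_{kj}=c\alpha^{\max(k,j)}$, it stays bounded as $n$ grows, whatever the input (Lemma B3). EB, in contrast, benefits from all $n$ coefficients.

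**Theorem 2.** *Consider the TC kernel, with both $c\ge0$ and $\alpha\in[\alpha_1,\alpha_2]\subset(0,1)$ estimated. Let $P_0$ have parameters $c_0>0$ and $\alpha_0\in(\alpha_1,\alpha_2)$. There are numbers $\varepsilon_n$, depending only on $n,\alpha_0,\alpha_1,\alpha_2$, such that $n\varepsilon_n\to8$ and the following holds. For every $n\ge3$ and every input satisfying Assumption 1,*

$$\lim_{N\to\infty}\rho_N^{\rm EB}\le\varepsilon_n,\qquad\liminf_{N\to\infty}\rho_N^{\rm S}\ge\frac{1-\alpha_0}{60}.$$

The ratio of the two tuning losses therefore grows at least linearly in $n$, uniformly in the input. In particular, the disadvantage of SURE does not require an ill-conditioned $\Phi^T\Phi$, since it is present for $\Sigma=I_n$.

## 6 Conclusions

We compared EB and SURE by the MSE of the model estimators that they produce. The main results are as follows.

- Under every matched prior, EB has strictly smaller second order MSE than SURE, unless the kernel family is $\{cM\}$. EB is thus strictly better on average exactly when it fails to be asymptotically optimal.
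- Outside one exceptional family, SURE does not dominate EB at any data length.
- Under the Gaussian TC prior, the fraction of the gain lost by tuning is $O(1/n)$ for EB and is bounded away from zero for SURE, for all inputs.

These are statements about averages, and SURE can be better at particular systems. As in Mu et al. (2018), the noise variance is known and $N\to\infty$ with $n$ fixed. Theorem 2 takes this limit before letting $n$ grow, and it does not cover joint growth of $n$ and $N$.

## Appendix A

This appendix proves the results of the paper, using the lemmas of Appendix B.

### A.1 Proof of Proposition 1

*Part 1.* For large $N$, the eigenvalues of $M_N$ lie in a fixed compact subset of $(0,\infty)$. Moreover, $\Pi_N$ and all $K(\beta)$ have condition number at most some $\kappa$. The same bound then holds for every $S=cK(\beta)+\Pi_N$. With $s=\lambda_{\min}(S)/\|x\|^2$, there are constants $c_1,c_2,c_3>0$ such that

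$$\frac1{\kappa s}+n\log s\ \le\ W_{\rm B}(S,x)-n\log\|x\|^2\ \le\ \frac1s+n\log(\kappa s),$$

$$\frac{c_1}{s^2}-\frac{c_2}s\ \le\ \|x\|^2W_N(S,x)\ \le\ \frac{c_3}{s^2}.$$

If $\lambda_{\min}(\Pi_N)\ge\|x\|^2$, every feasible $S$ has $s\ge1$. Otherwise, by continuity in $c$, some feasible $S$ has $s=1$. The minima of the two middle expressions are then bounded above by a constant. Both lower bounds tend to $+\infty$ as $s\to0$. In either case the minimizer has $s\ge s_0$, for a constant $s_0>0$ independent of $x$ and $N$. This gives $\|b_N(x)\|\le1/(s_0\|x\|)$.

*Part 2.* Fix $x\ne0$. Since $\Pi_N\to0$, Part 1 keeps the estimated scale $\widehat c$ away from zero. Comparison with a fixed $P\in\mathscr P$ shows that the upper limit of the minimized criterion is at most $\min_{\mathscr P}W_{\rm B}(\cdot,x)$ for EB, and at most $-G(x)<0$ for SURE. If $\widehat c\to\infty$ along a subsequence, these criteria would tend to $+\infty$ and $0$, respectively, which is impossible.

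Hence $\widehat P$ eventually stays in a compact subset of $\mathscr P$. By continuity, each of its limit points minimizes $W_{\rm B}(\cdot,x)$ or $W(\cdot,x)$, respectively. Together with (3), this proves Part 2.

*Part 3.* Let $e=x-\theta_0$, whose law does not depend on $\theta_0$.

We first note that $N\|e\|^2$ is uniformly integrable. Indeed, $\sqrt N e$ is a linear combination of the $v(t)$ whose squared coefficients have bounded sum. Split $v(t)$ into a bounded centred part and a centred part of variance at most $\epsilon$. The first part contributes a vector with bounded fourth moment, and the second a vector with second moment $O(\epsilon)$.

Now expand the square in (1) and substitute $x=\theta_0+e$. This gives

$$\mathscr R_N=\int\big(\|b_N\|^2_{M_N}\,p_N-2\,b_N^T(N\Pi_N)L_Nh_N\big)\,dx, \tag{A.1}$$

where $p_N(x)=E\,p(x-e)$ and $h_N(x)=NE[p(x-e)e]$. Fubini's theorem applies by Part 1, because $\int p(x-e)\|x\|^{-j}dx$ is bounded in $e$ for $j=1,2$.

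Since $Ee=0$, for almost every $x$,

$$h_N(x)=-E\Big[Nee^T\int_0^1\nabla p(x-\tau e)\,d\tau\Big].$$

Thus $h_N$ is uniformly bounded, and

$$\int\|h_N+N\Pi_N\nabla p\|\,dx\le E\big[N\|e\|^2\,\omega(\|e\|)\big],\qquad \omega(\epsilon)=\sup_{\|a\|\le\epsilon}\|\nabla p(\cdot-a)-\nabla p\|_{L^1}.$$

The function $\omega$ is bounded and tends to zero at the origin. By uniform integrability, the right side tends to zero. Likewise, $p_N$ is uniformly bounded and $p_N\to p$ in $L^1$.

If functions $f_N$ are uniformly bounded and tend to zero in $L^1$, then $\int|f_N|\,\|x\|^{-j}dx\to0$ for $j=1,2$. This follows by splitting the integral at a small radius and using $n\ge3$. By Part 1, we may therefore replace $p_N$ by $p$ and $h_N$ by $-N\Pi_N\nabla p$ in (A.1). Finally, $M_N\to M$ gives (6). ∎

### A.2 Proof of Proposition 2

Let $K_\theta=nP_{\rm B}(\theta)/F(\theta)^2$ be the shape selected at $\theta$. By (2), for every $h\in\mathbb R^n$ and $t\in\mathbb R$,

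$$F(\theta+th)^2\le F(\theta)^2+2tX+t^2Q,\qquad X=h^TK_\theta^{-1}\theta,\quad Q=h^TK_\theta^{-1}h .$$

Let $E_0$ denote the average under the density proportional to $e^{-F^2/2}$. The integral of $e^{-F(\theta+th)^2/2}$ over $\theta$ does not depend on $t$. Hence

$$1\ge E_0\,e^{-tX-t^2Q/2}.$$

Average this inequality over $t$ and $-t$. Since $Q$ is bounded, for small $t$ we obtain

$$1\ge E_0\big[\cosh(tX)\,e^{-t^2Q/2}\big]\ge E_0\big[(1+t^2X^2/2)(1-t^2Q/2)\big].$$

Letting $t\to0$ yields $E_0X^2\le E_0Q$.

Now $X^2=(F^4/n^2)(h^Tb_{\rm B})^2$ and $Q=(F^2/n)\,h^TP_{\rm B}^{-1}h$. In the notation of Lemma B1, the inequality reads

$$\frac{\langle(h^Tb_{\rm B})^2\rangle}{n^2}\int_0^\infty s^{n+1}e^{-s^2/2}ds\ \le\ \frac{\langle h^TP_{\rm B}^{-1}h\rangle}{n}\int_0^\infty s^{n-1}e^{-s^2/2}ds .$$

The first integral is $n$ times the second, so $\langle h^T(P_{\rm B}^{-1}-b_{\rm B}b_{\rm B}^T)h\rangle\ge0$. By (B.1), $h^TDh\ge0$ for every matched prior. ∎

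### A.3 Proof of Proposition 3

Under (a), both limit criteria are minimized by $P=(\theta^TM^{-1}\theta/n)M$, which gives (b). Under (b), $b_{\rm B}(\theta)\in\mathscr S(\theta)$ for $p$-almost every $\theta$, which gives (c). It remains to show that $\Delta>0$ when (a) fails.

For $P\in\mathscr P$, put $H=M^{1/2}P^{-1}M^{1/2}$ and $\zeta=M^{-1/2}\theta$. Then

$$\|P^{-1}\theta\|_M=\|H\zeta\|,\qquad{\rm Tr}(MP^{-1})={\rm Tr}\,H,\qquad\theta^TP^{-1}\theta=\zeta^TH\zeta .$$

Let $m=\max_{\mathscr P}{\rm Tr}\,H/\lambda_{\min}(H)$. The maximum is attained by Assumption 2, and $m>n$ because (a) fails.

Take a maximizing $H$ and a unit eigenvector $\zeta_*$ for its smallest eigenvalue. Set $\theta_*=M^{1/2}\zeta_*$. By (4), $G(\theta_*)\ge m^2$. By (5) and the definition of $m$, every minimizer of $W(\cdot,\theta_*)$ has

$$\lambda_{\min}(H)\ge{\rm Tr}\,H/m=G(\theta_*)/m\ge m.$$

Therefore $\theta_*^Tb\ge m$ for all $b\in\mathscr S(\theta_*)$.

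Since $\mathscr S$ is locally bounded and has closed graph, $\theta^Tb>n$ for all $b\in\mathscr S(\theta)$ and all $\theta$ near $\theta_*$. But $\theta^Tb_{\rm B}(\theta)=n$ by (3). So $d>0$ on an open cone, and $\Delta>0$ by (B.1). ∎

### A.4 Proof of Theorem 1

Put $a=1-2/n$ and $\overline G=E_pG$, and let $\widetilde p\ge0$ be as in Lemma B1. By (6) and (B.2),

$$\mathscr R_N=\int\big(\|b_N\|_M^2\,p-2\,b_N^TMb_{\rm B}\,\widetilde p\,\big)\,d\theta+o(1).$$

By Proposition 1, the integrand is bounded in modulus by a multiple of $(p+\widetilde p)/\|\theta\|^2$, which is integrable.

For EB, dominated convergence and (B.2) give $\mathscr R_N^{\rm EB}\to A-2aA$. This is (8).

For SURE, every limit point $b$ of $b_N(\theta)$ lies in $\mathscr S(\theta)$. By (5), it satisfies $\|b\|^2_M=G$ and

$$2\,b^TMb_{\rm B}=G+\|b_{\rm B}\|_M^2-\|b-b_{\rm B}\|_M^2\le G+\|b_{\rm B}\|_M^2-d^2 .$$

The right side is homogeneous of degree $-2$. Fatou's lemma and (B.2) give

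$$\liminf\mathscr R_N^{\rm S}\ge\overline G-a(\overline G+A-\Delta).$$

Subtracting $A-2aA$, we obtain

$$\liminf\big(\mathscr R_N^{\rm S}-\mathscr R_N^{\rm EB}\big)\ge(1-a)(\overline G-A)+a\Delta. \tag{A.2}$$

If $\mathscr S$ is single-valued almost everywhere, then $b_N$ converges almost everywhere, and (A.2) holds as a limit with equality.

By definition,

$$\Gamma=A-2E_p{\rm Tr}(MP_{\rm B}^{-1})+\overline G,\qquad{\rm Tr}(MD)=E_p{\rm Tr}(MP_{\rm B}^{-1})-A .$$

Hence $\overline G-A=\Gamma+2\,{\rm Tr}(MD)$, and (A.2) is (9). The signs follow from Propositions 2 and 3. If $\mathscr P=\{cM:c>0\}$, then $\Gamma=\Delta=0$ and $\overline G=A$, so ${\rm Tr}(MD)=0$ as well. ∎

### A.5 Proof of Corollary 1

Besides $n\ge3$, the preceding proofs use only the following consequences of Assumption 1:

- the error $e$ has mean zero, covariance $\Pi_N$, and a law free of $\theta_0$;
- $N\Pi_N$ and $L_N$ have positive definite limits;
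- $N\|e\|^2$ is uniformly integrable.

They do not require the index $N$ to be an integer.

Now fix the data length and write $\theta_0=t\theta$. Then $x/t=\theta+e/t$, and the error $e/t$ has covariance $\Pi_N/t^2$. Replacing $(S,x)$ by $(S/t^2,x/t)$ adds a constant to the EB criterion and multiplies the SURE criterion by $t^2$. Since $\mathscr P$ is a cone, $\widehat\theta^{\rm R}(\widehat P)/t$ is the EB or SURE estimate of $\theta$ in the rescaled problem.

The rescaled problems have the three properties above, with index $t^2$ and with the fixed matrix $\Pi_NL_N\Pi_N$ in the role of $M$. By Theorem 1, $t^2$ times the averaged MSE difference between SURE and EB in the original problem has a positive lower limit. ∎

### A.6 Proof of Corollary 2

The prior is matched. Let $z=P_0^{-1/2}\theta$. Then $P_{\rm B}=(\|z\|^2/n)P_0$ and $G=T/q$, and $\mathscr S(\theta)$ is the single point $b_{\rm S}=P_0^{-1}\theta/q$.

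The direction and length of $z$ are independent, and $E\|z\|^{-2}=1/(n-2)$. It follows that

$$A=E_p\big[b_{\rm S}^TMb_{\rm B}\big]=E_p{\rm Tr}(MP_{\rm B}^{-1})=\frac{nT}{n-2}.$$

Hence ${\rm Tr}(MD)=0$ and $\Gamma=\Delta=TE_p[1/q]-A$. Theorem 1 gives $\mathscr R_N^{\rm EB}\to-T(n-4)/(n-2)$ and $\mathscr R_N^{\rm S}-\mathscr R_N^{\rm EB}\to\Gamma$. Therefore $\mathscr R_N^{\rm S}\to T(E_p[1/q]-2)$. ∎

### A.7 Proof of Proposition 4

Taking $P=P_0$ in (4) gives $G\ge T/q$. By (5) and the triangle inequality, every $b\in\mathscr S(\theta)$ satisfies

$$\|b-P_0^{-1}\theta\|_M\ge\sqrt{T/q}-\sqrt{Tq}=\sqrt{T/q}\,(1-q).$$

The first inequality now follows from (10) and Fatou's lemma.

Since $E_pq=1$, the Cauchy–Schwarz inequality gives

$$E_p\big[(1-q)_+^2/q\big]\ge\big(E_p(1-q)_+\big)^2=\tfrac14\big(E_p|q-1|\big)^2 .$$

Apply Lemma B2 with $w_i=\lambda_i/T$, where the $\lambda_i$ are the eigenvalues of $MP_0^{-1}$. ∎

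### A.8 Proof of Theorem 2

*SURE.* By Lemma B3, $\sum_{j\ge i}\lambda_j\le3\lambda_i/(1-\alpha_0)$ for every $i$. Hence

$$T^2\le2\sum_i\lambda_i\sum_{j\ge i}\lambda_j\le\frac6{1-\alpha_0}\sum_i\lambda_i^2 .$$

So $r\le6/(1-\alpha_0)$. Since $6\pi^2<60$, Proposition 4 gives the claim.

*EB.* We use the factorization (B.3). Let $s_k^0$ and $\widehat s_k$ be the numbers $s_k$ for $P_0$ and $P_{\rm B}(\theta)$, and put

$$z_k=(B\theta)_k/\sqrt{s_k^0},\qquad\xi_k=\log(s_k^0/\widehat s_k).$$

Under $p$, the $z_k$ are independent standard normal variables. Let $f_k$ be the $k$-th column of $B^T$ divided by $\sqrt{s_k^0}$. Then

$$b_{\rm B}(\theta)-P_0^{-1}\theta=\sum_k(e^{\xi_k}-1)z_kf_k,\qquad\sum_k\|f_k\|_M^2=T .$$

The criterion $W_{\rm B}$ depends on $\theta$ only through $z_1^2,\dots,z_n^2$. By (3), we may choose the minimizer as a function of these squares. Changing the sign of one $z_k$ then shows that the cross terms in the squared norm have mean zero. By (10) and dominated convergence,

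$$\lim_{N\to\infty}\rho_N^{\rm EB}=\frac1T\sum_k\|f_k\|^2_M\,E\big[(e^{\xi_k}-1)^2z_k^2\big]\ \le\ \varepsilon_n:=\max_kE\big[(e^{\xi_k}-1)^2z_k^2\big].$$

The number $\varepsilon_n$ involves neither $M$ nor $c_0$, and $n\varepsilon_n\to8$ by Lemma B4. ∎

## Appendix B

This appendix collects the technical lemmas.

### B.1 Two Integral Formulas

**Lemma B1.** *Let $w$ be measurable, homogeneous of degree $-2$ and bounded on the unit sphere. Let $\langle w\rangle$ be the integral of $wF^{2-n}$ over the unit sphere. For measurable $h\ge0$ with $\int_0^\infty h(s)s^{n-3}ds<\infty$,*

$$\int w\,h(F)\,d\theta=\langle w\rangle\int_0^\infty h(s)s^{n-3}ds. \tag{B.1}$$

*If $p=\psi(F)$ is matched and $\widetilde p=-F\psi'(F)/n\geq0$, then*

$$\nabla p=-\widetilde p\,b_{\rm B}\ \text{ almost everywhere},\qquad\int w\,\widetilde p\,d\theta=\Big(1-\frac2n\Big)\int w\,p\,d\theta . \tag{B.2}$$

**Proof.** For (B.1), use polar coordinates and substitute $s=F(\theta)$ along each ray.

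Restricting $p$ to a ray shows that $\psi$ is Lipschitz. Preimages under $F$ of null sets are null, so the chain rule holds almost everywhere. With (3), it gives the first part of (B.2).

Since $\psi$ is nonincreasing and $\int\psi(s)s^{n-1}ds<\infty$, the function $s^n\psi(s)$ is bounded. Integration by parts therefore gives

$$-\int_0^\infty\psi'(s)s^{n-2}ds=(n-2)\int_0^\infty\psi(s)s^{n-3}ds.$$

The second part of (B.2) now follows from (B.1). ∎

**Lemma B2.** *Let $q=\sum_iw_iz_i^2$, where the $z_i$ are independent standard normal, $\sum_iw_i=1$ and $\sum_iw_i^2=1/r$. Then $E|q-1|\ge2/(\pi\sqrt r)$.*

**Proof.** The characteristic function $\chi$ of $q-1$ satisfies

$$|\chi(t)|=\prod_i(1+4w_i^2t^2)^{-1/4}\le(1+4t^2/r)^{-1/4}.$$

Use $|a|=\frac2\pi\int_0^\infty(1-\cos at)\,t^{-2}dt$, substitute $s=2t/\sqrt r$, and integrate by parts:

$$E|q-1|\ge\frac4{\pi\sqrt r}\int_0^\infty\frac{1-(1+s^2)^{-1/4}}{s^2}\,ds=\frac2{\pi\sqrt r}\int_0^\infty(1+s^2)^{-5/4}ds .$$

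The last integral is at least $\int_0^\infty(1+s^2)^{-3/2}ds=1$. ∎

### B.2 Properties of the TC Kernel

Define $B$ by $(B\theta)_k=\theta_k-\theta_{k+1}$, where $\theta_1,\dots,\theta_n$ are the entries of $\theta$ and $\theta_{n+1}=0$. For the TC kernel, direct calculation gives the known factorization (see, e.g., Carli, 2014)

$$P^{-1}=B^T{\rm diag}(1/s_k)B,\qquad s_k=c\alpha^k(1-\alpha)\ \ (k<n),\qquad s_n=c\alpha^n. \tag{B.3}$$

**Lemma B3.** *Let $P_0$ be a TC kernel matrix with decay rate $\alpha_0$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $MP_0^{-1}$. Then $\lambda_{j+3}\le\alpha_0\lambda_j$ for $1\le j\le n-3$.*

**Proof.** Entry $(i+1,j+1)$ of $\Phi^T\Phi$ for $N$ data equals entry $(i,j)$ for $N-1$ data plus $u(-i)u(-j)$. Hence $\Sigma$ is Toeplitz.

Let $J\theta=[0,\theta_1,\dots,\theta_{n-1}]^T$, and consider the subspace

$$\mathscr U=\{\theta:\ \theta_{n-1}=\theta_n=0,\ (\Sigma J\theta)_1=0\}.$$

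It has codimension at most 3, and $J$ is injective on it. For $\theta\in\mathscr U$, (B.3) gives

$$\|J\theta\|^2_{P_0^{-1}}\ \ge\ \sum_{k=1}^{n-2}\frac{(\theta_k-\theta_{k+1})^2}{s^0_{k+1}}=\frac1{\alpha_0}\|\theta\|^2_{P_0^{-1}} .$$

The Toeplitz property gives $\|J\theta\|_\Sigma=\|\theta\|_\Sigma$ and $\Sigma J\theta=J\Sigma\theta$ on $\mathscr U$. The latter implies $\|\Sigma J\theta\|\le\|\Sigma\theta\|$. Thus $\|J\theta\|_{M^{-1}}\le\|\theta\|_{M^{-1}}$ in both cases g and y.

On $\mathscr U$, the shift therefore multiplies the quotient $\|\theta\|^2_{P_0^{-1}}/\|\theta\|^2_{M^{-1}}$ by at least $1/\alpha_0$. This quotient is at least $\lambda_{j+3}$ on a subspace of dimension $j+3$. Intersect that subspace with $\mathscr U$ and apply $J$. The result has dimension at least $j$, and on it the quotient is at least $\lambda_{j+3}/\alpha_0$. The Courant–Fischer theorem completes the proof. ∎

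**Lemma B4.** *In the notation of Section A.8, $n\varepsilon_n\to8$.*

**Proof.** Let $(\widehat c,\widehat\alpha)$ be the parameters of $P_{\rm B}(\theta)$. By (B.3),

$$\xi_k=a_0+a_1k/n+a_2\mathbf 1_{\{k=n\}},$$

where

$$a_0=\log\frac{c_0(1-\alpha_0)}{\widehat c(1-\widehat\alpha)},\qquad a_1=n\log\frac{\alpha_0}{\widehat\alpha},\qquad a_2=\log\frac{1-\widehat\alpha}{1-\alpha_0}.$$

The mean value theorem gives $|a_2|\le|a_1|/(n(1-\alpha_2))$, so $|a_2|\le|a_1|$ for large $n$. Optimality of $P_{\rm B}$ gives

$$\Psi:=W_{\rm B}(P_{\rm B},\theta)-W_{\rm B}(P_0,\theta)=\sum_k\big[z_k^2(e^{\xi_k}-1)-\xi_k\big]\le0. \tag{B.4}$$

Put $\delta=|a_0|+|a_1|+|a_2|$, $\mu=\max(|a_0|,|a_0+a_1|)$ and $\ell=\lfloor n/4\rfloor\ge n/8$. Then $|a_1|\le2\mu$ and $\delta\le5\mu$. Hence $|\xi_k|\ge\mu/2\ge\delta/10$ throughout at least one of the two blocks $\{1,\dots,\ell\}$ and $\{n-\ell,\dots,n-1\}$.

*Step 1: moments of $\min(\delta,10)$.* Let $U$ be the smaller of the sums of $z_k^2$ over the two blocks. Let $Z$ be the largest modulus among $\sum_k(z_k^2-1)$, $\sum_k(z_k^2-1)k/n$ and $z_n^2-1$. Write

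$$\Psi=\sum_k(z_k^2-1)\xi_k+\sum_kz_k^2(e^{\xi_k}-1-\xi_k). \tag{B.5}$$

Since $e^\xi-1-\xi\ge\min(\xi^2,|\xi|)/3$, inequality (B.4) gives

$$0\ge-\delta Z+U\delta\min(\delta,10)/300.$$

Thus $\min(\delta,10)\le300Z/U$. In every fixed $L^m$ norm, $Z=O(\sqrt n)$ by Rosenthal's inequality, and $1/U=O(1/n)$ by the formula for inverse chi-square moments. So each moment of $\sqrt n\min(\delta,10)$ is bounded for large $n$.

*Step 2: moments of $e^\delta$.* For $z\neq0$ and all real $\xi$,

$$z^2e^\xi-\xi\ge|\xi|-2\log_+(z^{-2}).$$

This is clear for $\xi<0$, and for $\xi\ge0$ it follows by minimizing $z^2e^\xi-2\xi$. With $\nu_k=z_k^2+2\log_+(z_k^{-2})$, inequality (B.4) yields

$$n\delta/80\le\sum_k|\xi_k|\le\sum_k\nu_k.$$

We have $Ee^{\nu_1/8}<\infty$. Independence and Jensen's inequality give $Ee^{m\delta}\le(Ee^{\nu_1/8})^{640m}$ whenever $n\ge640m$.

Since $|\xi_k|\le\delta\le\min(\delta,10)e^\delta$, we have

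$$n(e^{\xi_k}-1)^2z_k^2\le n\min(\delta,10)^2e^{4\delta}z_k^2 .$$

By Steps 1 and 2 and Hölder's inequality, the left side is bounded in $L^2$, uniformly in $k$ and in large $n$. Moreover, $\delta=O_p(n^{-1/2})$.

*Step 3: the limit.* Let $\mathbf a=[a_0,a_1]^T$ and

$$\gamma_n=n^{-1/2}\sum_k(z_k^2-1)\begin{bmatrix}1\\k/n\end{bmatrix},\qquad\mathscr H=\begin{bmatrix}1&1/2\\1/2&1/3\end{bmatrix}.$$

Regard $\Psi$ as a function of $\mathbf a$. Since $\alpha_0$ is an interior point, every ball $\|\mathbf a\|\le C/\sqrt n$ is feasible for large $n$. Uniformly on such a ball, (B.5) and the law of large numbers give

$$\Psi=\sqrt n\,\gamma_n^T\mathbf a+\tfrac n2\,\mathbf a^T\mathscr H\mathbf a+o_p(1).$$

The minimizer is $O_p(n^{-1/2})$. Comparing its value with that at $-\mathscr H^{-1}\gamma_n/\sqrt n$ shows that $\sqrt n\,\mathbf a=-\mathscr H^{-1}\gamma_n+o_p(1)$. By the central limit theorem, $\gamma_n$ converges in law to $\mathscr N(0,2\mathscr H)$.

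Let $k=k_n$ satisfy $k_n/n\to\tau$ along a subsequence. Deleting the $k$-th term changes $\gamma_n$ by $o_p(1)$, so $\gamma_n$ and $z_k$ are asymptotically independent. With the uniform integrability from Step 2,

$$nE\big[(e^{\xi_k}-1)^2z_k^2\big]\to2\,[1\ \ \tau]\,\mathscr H^{-1}[1\ \ \tau]^T=8-24\tau(1-\tau).$$

The maximum over $\tau\in[0,1]$ is 8, attained at the endpoints. Hence $n\varepsilon_n\to8$. ∎
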